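# Two-Shot Coupling for Contracting Stochastic Recursive Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-shot coupling drives two copies of a recursion $\Gamma_n=F(\Gamma_{n-1},\theta_n)$ with the same random inputs at every step but one. We ask how many inputs must be changed to bring the probability of failure down to the true total variation distance $d_n$. Suppose that the recursion has finite $s$-th moments, contracts in $s$-th moment at rate $\lambda$, and has a positive, lower semicontinuous transition density. If $\limsup d_n^{1/n}>\lambda$, we show that two changes suffice: with probability $1-(1+o(1))d_n$, the copies can be made to agree at time $n$ after using different inputs at most twice. For uniform contractions whose transition density is Lipschitz and bounded below, two changes give an exactly maximal coupling for all large $n$. One change does not suffice in general. For an explicit affine recursion, two changes attain $d_n=O(200^{-n})$, while one change fails with probability at least of order $(5\pi)^{-n}$.

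**Keywords.** Markov chain, stochastic recursive sequence, one-shot coupling, maximal coupling, total variation distance, Gibbs sampler, Dirichlet process.

## 1. Introduction.

Let $\{\Gamma_n\}$ be a Markov chain on a closed set $\mathcal X\subseteq\mathbf R^q$, generated by

$$\Gamma_n=F(\Gamma_{n-1},\theta_n),\tag{1}$$

where $F$ is measurable and the *inputs* $\theta_n$ are i.i.d. with law $\mu$ on a standard Borel space $\Theta$. The leading case is $\Gamma_n=f(X_n,Y_n)\Gamma_{n-1}+g(X_n,Y_n)$, with $\theta_n=(X_n,Y_n)$. Start two copies at fixed points $\gamma\ne\gamma'$, and put

$$d_n=\sup_S|\mathbf P(\Gamma_n\in S)-\mathbf P(\Gamma_n'\in S)|.$$

Roberts and Rosenthal (2002) bounded $d_n$ by *one-shot coupling*. The copies share their inputs until they are close, and then a single input is altered in an attempt to make them equal. Madras and Sezer (2010) developed this into a general way of converting Wasserstein bounds into total variation bounds. Sixta and Rosenthal (2022) applied it to many autoregressive models, and observed that the resulting rates appear to be tight.

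At the other extreme, a maximal coupling always exists (Griffeath, 1975), but it gives no control over the number of altered inputs. Bou-Rabee, Cox and Schieven (2026) construct an explicit maximal coupling for a linear kinetic Langevin chain by spreading a perturbation over the whole input sequence. Couplings which revise selected inputs in hindsight have been used for sampling colourings (Hayes and Vigoda, 2003; Jain, Mizgerd and Vigoda, 2026).

We ask how many inputs a maximal coupling really needs to alter. Call $i$ a *shot* if $\theta_i\ne\theta_i'$, and define

$$d_n^{(k)}=\inf\,\mathbf P\big(\Gamma_n\ne\Gamma_n',\ \text{or there are more than $k$ shots}\big).\tag{2}$$

The infimum is over all couplings of two input sequences with law $\mu^n$. In particular, shots may be at random times and may depend on the future. We have

$$d_n^{(1)}\ \ge\ d_n^{(2)}\ \ge\ \dots\ \ge\ d_n^{(n)}=d_n.$$

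We have not found these quantities studied elsewhere.

Our main result (Theorem 8) is that

$$d_n^{(2)}/d_n\to1.\tag{3}$$

It holds in any dimension, for linear or nonlinear $F$, under three assumptions. The transition density is lower semicontinuous and almost everywhere positive. The recursion has finite $s$-th moments and contracts in $s$-th moment at rate $\lambda$, for some $s\ge1$. Finally, $\limsup d_n^{1/n}>\lambda$.

These assumptions cover the Gibbs sampler of Roberts and Rosenthal (2002) when there are at least four observations. They also cover their Dirichlet mean chain when the base measure is non-atomic and has a moment of order above one. For uniform contractions with a Lipschitz density bounded below, we get $d_n^{(2)}=d_n$ beyond an explicit time (Theorem 3).

The number two cannot be reduced. In Theorem 10, two shots are exactly maximal, while one shot has the wrong exponential rate however it is timed. Nor can positivity of the density be dropped (Proposition 11).

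The second shot works as a relay. Mass left unmatched by the first shot may be many input changes away from a suitable partner. Instead of moving it all the way, we let many matched sequences each make one change and hand the discrepancy on. Our couplings are not required to be Markovian, and we prove their existence without giving an efficient way to sample them.

## 2. A Gaussian Warm-Up.

The freedom to choose the time of a shot is already useful for the chain $\Gamma_n=a\Gamma_{n-1}+\theta_n$, where $0<a<1$ and $\theta_n\sim N(0,1)$. Put $h=a^n(\gamma-\gamma')$, $a_k=a^{n-k}$ and $\tau^2=\sum_{k=1}^na_k^2$. Then $d_n\sim|h|/(\tau\sqrt{2\pi})$. The best shot at time $n$ fails with probability asymptotic to $|h|/\sqrt{2\pi}$, so it loses a factor $(1-a^2)^{-1/2}$.

Instead, choose a time $k$ with probability $a_k^2/\tau^2$, and add $t_k=h/a_k$ to $\theta_k$. The modified sequence takes $\gamma'$ to the point to which the original takes $\gamma$. Its density with respect to $\mu^n$ is

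$$\sum_k\frac{a_k^2}{\tau^2}\,e^{t_k\theta_k-t_k^2/2}\;=\;1+\frac h{\tau^2}\sum_ka_k\theta_k+\text{remainder}.$$

The $t_k$ are bounded, so the remainder has $L^1$ norm $O(\sum_ka_k^2t_k^2)=O(nh^2)$. The modified sequence can therefore be made equal to a sequence with law $\mu^n$, except with probability $|h|/(\tau\sqrt{2\pi})+O(nh^2)$. Hence $d_n^{(1)}\sim d_n$ for this chain. Section 8 shows that this fails for other chains.

## 3. Matchings and Relays.

From now on we regard $\Gamma_k$ and $\Gamma_k'$ as two functions on $\Theta^k$, and $\mathbf E$ denotes integration over the inputs. We write $\|\cdot\|_1$ for the total variation norm of a signed measure, and identify densities with measures. Let $P$ be the transition kernel, and let

$$\sigma_k=P^k(\gamma',\cdot)-P^k(\gamma,\cdot),\qquad\text{so that}\quad\|\sigma_k\|_1=2d_k.$$

Let $\alpha,\alpha'$ be finite measures on standard Borel spaces, and let $\mathcal S$ be a measurable relation between these spaces. Define the *matching cost*

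$$c_{\mathcal S}(\alpha,\alpha')=\inf_M\big(\|\alpha-M_1\|_1+\|\alpha'-M_2\|_1\big),$$

where $M$ ranges over finite measures on $\mathcal S$, with marginals $M_1,M_2$. As a function of the pair $(\alpha,\alpha')$, this cost is subadditive, positively homogeneous, and at most $\|\alpha\|_1+\|\alpha'\|_1$.

**Lemma 1.** *(a) The infimum is unchanged if we require $M_1\le\alpha$ and $M_2\le\alpha'$.*

*(b) Let $\beta,\beta'$ be the images of $\alpha,\alpha'$ under measurable maps $\pi,\pi'$ into standard Borel spaces. If $(\pi(\omega),\pi'(\omega'))\in\mathcal S_0$ implies $(\omega,\omega')\in\mathcal S$, then $c_{\mathcal S}(\alpha,\alpha')\le c_{\mathcal S_0}(\beta,\beta')$.*

**Proof.** Multiply $M$ by $d(\alpha\wedge M_1)/dM_1$, evaluated at the first coordinate. If this removes mass $\epsilon$, then the first term of the cost falls by $\epsilon$ and the second rises by at most $\epsilon$. Repeating this for the second coordinate proves (a).

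For (b), take a measure on $\mathcal S_0$ with marginals below $\beta$ and $\beta'$. Draw $\omega$ and $\omega'$ from the conditional laws of $\alpha$ given $\pi$ and of $\alpha'$ given $\pi'$. The resulting measure lives on $\mathcal S$, has the same mass, and has marginals below $\alpha$ and $\alpha'$. ∎

Write $c$ for the cost on $\Theta^n$ of the relation "$\Gamma_n(\omega)=\Gamma_n'(\omega')$, and $\omega,\omega'$ differ in at most two coordinates". A measure with marginals below $\mu^n$ can be completed to a coupling, so

$$2d_n^{(2)}\le c(\mu^n,\mu^n).\tag{4}$$

Next consider $\Theta^m\times Z$, with the product of $\mu^m$ and a $\sigma$-finite measure on $Z$. Call two points *neighbours* if they have the same $Z$-coordinate and differ in at most one $\theta_i$. Write $c_1$ for the corresponding cost. For an integrable function $D$, let $D_i$ be the function obtained by integrating out $\theta_1,\dots,\theta_i$. Thus $D_0=D$, and $D_m$ depends only on $z$.

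**Lemma 2.** *There is a measure on pairs of neighbours whose marginals are $G$ and $G+D-D_m$, where $G\ge0$ and*

$$G+|D_m|\;\le\;H:=2\sum_{i=0}^m|D_i|.\tag{5}$$

*Consequently, for all integrable $w,w'\ge0$,*

$$c_1(w,w')\le\|w'-w-D+D_m\|_1+2\|(G-w)^+\|_1.\tag{6}$$

**Proof.** The function $\Delta_i=D_{i-1}-D_i$ has integral zero in $\theta_i$. On pairs which agree outside coordinate $i$, take the measure with density

$$\frac{\Delta_i^-(\theta,z)\,\Delta_i^+(\theta',z)}{\int\Delta_i^+\,\mu(d\theta_i)},$$

where $0/0=0$. Its marginals are $\Delta_i^-$ and $\Delta_i^+$. Summing over $i$ proves the first assertion, with $G=\sum_i\Delta_i^-$.

Now add mass $(w-G)^+$ on the diagonal. The marginals become $w+(G-w)^+$ and $w+(G-w)^++D-D_m$, which gives (6). ∎

**Remark.** Routing mass one coordinate at a time is familiar from canonical path arguments (Diaconis and Stroock, 1991), and Marton (1996) used coordinatewise couplings to bound the expected number of disagreements. In Lemma 2 each edge of a route is travelled by a different piece of mass, as in an augmenting path for a matching. This is why no pair has more than one disagreement.

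## 4. Exactly maximal two-shot couplings.

The relay is exact when there is enough mass everywhere to carry the load $G$.

**Theorem 3.** *Suppose that every map $F(\cdot,\theta)$ is $\ell$-Lipschitz, and that $P$ has a Lebesgue density on $\mathcal X$ satisfying $p(x,z)\ge\epsilon>0$ and $|p(x,z)-p(x',z)|\le b|x-x'|$. If*

$$2bn\,\ell^{\,n-1}|\gamma-\gamma'|\le\epsilon,$$

*then there is a coupling with $\mathbf P(\Gamma_n\ne\Gamma_n')=d_n$ which almost surely has at most two shots.*

**Proof.** On $\Theta^{n-1}\times\mathcal X$, let $w=p(\Gamma_{n-1},z)$ and $w'=p(\Gamma_{n-1}',z)$. These are the joint densities of the first $n-1$ inputs and the final state, for the two copies. Apply Lemma 2 with $m=n-1$ and $D=w'-w$. Then $D_m$ is the density of $\sigma_n$. Also $|D_i|\le b\ell^{n-1}|\gamma-\gamma'|$ for every $i$, so $H\le\epsilon\le w$.

To the measure of Lemma 2, add mass $w-G-D_m^-\ge0$ on the diagonal. The marginals are now $w-D_m^-$ and $w'-D_m^+$. If $d_n>0$, add also the measure

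$$d_n^{-1}\,\mu^{n-1}(d\theta)\,D_m^-(z)\,dz\;D_m^+(z')\,dz'$$

on pairs $((\theta,z),(\theta,z'))$. This completes a coupling of $w$ and $w'$. Its final states differ with probability $d_n$, and at most one of its first $n-1$ inputs differs. Finally, draw $\theta_n$ and $\theta_n'$ from their conditional laws, as in Lemma 1(b). ∎

## 5. Splitting the kernel.

In most examples the density is not bounded below, and some of the maps expand. Let $F_{i,k}$ be the random map taking the state at time $i$ to the state at time $k$, and let $L_{i,k}$ be its Lipschitz constant. In this section and the next we assume:

**(A)** $P(x,dz)=p(x,z)\,dz$, where $p:\mathcal X\times\mathcal X\to[0,\infty]$ is lower semicontinuous, and for every $x$ we have $p(x,z)>0$ for Lebesgue-almost every $z\in\mathcal X$.

**(B)** The maps $F(\cdot,\theta)$ are Lipschitz. For some $s\ge1$, $0<\lambda<1$ and $x_0\in\mathcal X$, we have $\mathbf E|F(x_0,\theta_1)|^s<\infty$ and $\sup_n\lambda^{-n}\mathbf E[L_{0,n}^s]<\infty$.

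Put $V(x)=1+|x|^s$ and $\|\sigma\|_V=\int V\,d|\sigma|$, and let $v_n=\|\sigma_n\|_V\ge2d_n$. Constants $C$ may change from line to line, but never depend on time indices.

Telescoping gives

$$|F_{0,n}(x)-x_0|\le L_{0,n}|x-x_0|+\sum_{i=1}^nL_{i,n}|F(x_0,\theta_i)-x_0|.$$

By independence and Minkowski's inequality, there is $C_0$ such that

$$P^nV\le C_0(\lambda^nV+1),\qquad n\ge0.\tag{7}$$

In particular, the laws of $\Gamma_n$ and $\Gamma_n'$ are tight, and $v_n$ is bounded. By dominated convergence, $PV$ is continuous. Also $x\mapsto p(x,\cdot)$ is continuous in $L^1$, since lower semicontinuity gives $\int(p(x,z)-p(x',z))^+dz\to0$ as $x'\to x$.

We first need a form of the splitting of Nummelin (1978) with smooth weights.

**Lemma 4.** *Let $\lambda<\kappa<1$. There are functions $\chi_j=\psi_j^s$, with $\psi_j:\mathcal X\to[0,1]$ Lipschitz, and sub-probability densities $\nu_j$, for $j=1,\dots,N$, such that:*

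*(a) $\sum_j\chi_j\le1$, and $\nu_j\le p(x,\cdot)$ whenever $\chi_j(x)>0$;*

*(b) the kernel $R$ with density $r(x,z)=p(x,z)-\sum_j\chi_j(x)\nu_j(z)$ satisfies $R^nV\le C\kappa^nV$ for all $n$.*

**Proof.** Choose $n_0\ge1$ with $C_0\lambda^{n_0}\le\kappa^{n_0}/2$. For any kernel $0\le R\le P$, (7) gives $R^{n_0}V\le\kappa^{n_0}V$ outside the compact set $\mathcal X_0=\{V\le2C_0\kappa^{-n_0}\}$. It also gives $R^{n_0}V\le2C_0\,RV$ everywhere. So (b) will follow if $RV\le\eta:=\kappa^{n_0}/(2C_0)$ on $\mathcal X_0$.

For $x\in\mathcal X_0$, let $\nu(z)=\inf\{p(y,z):y\in\mathcal X,\ |y-x|\le\epsilon\}$. This function is lower semicontinuous, and increases to $p(x,z)$ as $\epsilon\downarrow0$. Since $PV$ is continuous, for small $\epsilon$ we have $PV(y)-\int V\nu\le\eta$ whenever $|y-x|\le\epsilon$.

Cover $\mathcal X_0$ by finitely many such open balls, with centres $x_j$, radii $\epsilon_j$ and densities $\nu_j$. Put

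$$\phi_j(y)=(\epsilon_j-|y-x_j|)^+,\qquad\phi=\Big(\sum_j\phi_j^s\Big)^{1/s},\qquad\psi_j=\frac{\phi_j}{\max(\phi,\ \min_{\mathcal X_0}\phi)}.$$

The $\psi_j$ are Lipschitz, and (a) holds. On $\mathcal X_0$ we have $\sum_j\chi_j=1$, so $RV=\sum_j\chi_j\,(PV-\int V\nu_j)\le\eta$ there. ∎

The next lemma is a consequence of quasi-compactness, which for chains of this kind goes back to Wu (2004) and Guibourg, Hervé and Ledoux (2011).

**Lemma 5.** *If $\limsup v_n^{1/n}>\lambda$, then there is $\rho\in(\lambda,1)$ such that, for all large $n$,*

$$v_i\le C\rho^{-(n-i)}d_n,\qquad0\le i\le n.$$

*In particular, $\limsup v_n^{1/n}>\lambda$ if and only if $\limsup d_n^{1/n}>\lambda$.*

**Proof.** Let $P$ act on complex measures with the norm $\|\cdot\|_V$, and take $\lambda<\kappa<\limsup v_n^{1/n}$. By Lemma 4, $P$ is a finite-rank perturbation of an operator with spectral radius at most $\kappa$. Its spectrum in $\{|z|>\kappa\}$ therefore consists of isolated eigenvalues of finite algebraic multiplicity (see e.g. Kato, 1966, Chapter IV). Choose $\rho$ strictly between $\kappa$ and $\limsup v_n^{1/n}$, with no spectrum on $\{|z|=\rho\}$.

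Let $\sigma_n^*$ be the spectral projection of $\sigma_n$ corresponding to $\{|z|>\rho\}$. Then $\|\sigma_n-\sigma_n^*\|_V=o(\rho^n)$, so $\sigma_0^*\ne0$. On the finite-dimensional range of the projection, $P$ is invertible and $\|P^{-k}\|\le C\rho^{-k}$. Hence $\rho^n\le C\|\sigma_n^*\|_V$, and

$$v_i\le\|\sigma_i^*\|_V+C\rho^i\le C\rho^{-(n-i)}\|\sigma_n^*\|_V.$$

All norms on this range are equivalent, so $\|\sigma_n^*\|_V\le C\|\sigma_n^*\|_1\le Cd_n+o(\rho^n)$. For large $n$ the last term can be absorbed into the left side. ∎

We now apply the relay to the weights $\chi_j$. The cost will be bounded in terms of the distances $v_i$ between the *laws* of the copies. These may be exponentially smaller than $\mathbf E|\Gamma_i-\Gamma_i'|$.

**Lemma 6.** *Let $\chi=\psi^s$ with $\psi:\mathcal X\to[0,1]$ Lipschitz, and let $\kappa>\lambda$. For $0\le m\le k$, put $w=\chi(\Gamma_k)$ and $w'=\chi(\Gamma_k')$ on $\Theta^k$. There are functions $0\le U\le\min(w,v_m)$ and $0\le U'\le\min(w',v_m)$ such that*

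$$c_1(w-U,\,w'-U')+\mathbf E\Big|\mathbf E[U'-U\mid\theta_1,\dots,\theta_m]-\sigma_k(\chi)\Big|\;\le\;C\sum_{i=0}^m\kappa^{k-i}v_i.\tag{8}$$

**Proof.** Use Lemma 2 with $Z=\Theta^{k-m}$ and $D=w'-w$. Then

$$D_i=\int\chi(F_{i,k}(y))\,\sigma_i(dy),\qquad0\le i\le m.$$

In particular $|D_m|\le v_m$, and $D_m$ is independent of $\theta_1,\dots,\theta_m$, with mean $\sigma_k(\chi)$. Put

$$U=\min(D_m^-,w),\qquad U'=\min(D_m^+,w'),\qquad e=\|(H-w)^+\|_1+\|(H-w')^+\|_1.$$

Then $\|U'-U-D_m\|_1\le e$. Since $G+U\le H$, (6) gives $c_1(w-U,w'-U')\le3e$. So the left side of (8) is at most $4e$.

To bound $e$, note that for $x,y\ge0$ and $0<\eta\le1$,

$$|y^s-x^s|\le\eta x^s+C\eta^{-s}|y-x|^s.\tag{9}$$

Indeed, if $|y-x|\le\eta x/(s2^s)$, this follows from the mean value theorem. Otherwise both $x$ and $y$ are at most $(1+s2^s/\eta)|y-x|$.

Since $\sigma_i(\mathcal X)=0$, we may subtract $w=\chi(F_{i,k}(\Gamma_i))$ from the integrand defining $D_i$. Applying (9) to the values of $\psi$, with $\eta=\frac18(k-i+1)^{-2}$, gives

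$$|D_i|\le\frac{w}{4(k-i+1)^2}+C(k-i+1)^{2s}L_{i,k}^s\int|y-\Gamma_i|^s\,|\sigma_i|(dy).$$

The first terms contribute at most $w$ to $H$. In the second terms, $L_{i,k}$ is independent of $\Gamma_i$, and $\mathbf E|y-\Gamma_i|^s\le CV(y)$ by (7). Therefore

$$\|(H-w)^+\|_1\le C\sum_{i=0}^m(k-i+1)^{2s}\lambda^{k-i}v_i\le C\sum_{i=0}^m\kappa^{k-i}v_i.$$

The same argument, with $\Gamma_i'$ in place of $\Gamma_i$, bounds $\|(H-w')^+\|_1$. ∎

## 6. Two-shot coupling at random times.

The construction has two stages. In the first, the copies coalesce at the last regeneration of the split chain, and one earlier shot is used for the relay. This leaves a remainder whose density is uniformly small. In the second stage we match as much of that remainder as possible, using the last few inputs.

Fix $\kappa\in(\lambda,1)$ and a splitting from Lemma 4. For $0\le K\le n$, put

$$m=n-K,\qquad\mathcal E=\sum_{i=0}^m(n-i+1)\kappa^{n-i}v_i,\qquad b=KNv_m.$$

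Constants $C$ do not depend on $K$.

**Lemma 7.** *There are measures $0\le\alpha,\alpha'\le\min(1,b)\,\mu^n$ such that*

$$c(\mu^n-\alpha,\ \mu^n-\alpha')\le C\mathcal E,\tag{10}$$

$$\|\bar\alpha'-\bar\alpha\|_1\le2d_n+C\mathcal E.\tag{11}$$

*Here $\bar\alpha$ is the image of $\alpha$ under $(\theta_1,\dots,\theta_m,\Gamma_n)$, and $\bar\alpha'$ is the image of $\alpha'$ under $(\theta_1,\dots,\theta_m,\Gamma_n')$.*

**Proof.** For $0\le k<n$ and $1\le j\le N$, put $w_{k,j}=\chi_j(\Gamma_k)$. For a function $0\le u\le w_{k,j}$ on $\Theta^k$, define a measure on $\Theta^n$ by

$$T_{k,j}u=u\;\frac{\nu_j(\Gamma_{k+1})}{p(\Gamma_k,\Gamma_{k+1})}\prod_{i=k+2}^n\frac{r(\Gamma_{i-1},\Gamma_i)}{p(\Gamma_{i-1},\Gamma_i)}\;\mu^n.$$

The denominators are almost surely positive and finite, and $T_{k,j}u\le u\mu^n$ by Lemma 4(a). Define $w'_{k,j}$ and $T'_{k,j}$ in the same way from the second copy. Telescoping the product of the ratios $r/p$ gives the last-exit decomposition

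$$\mu^n=\sum_{k,j}T_{k,j}w_{k,j}+\beta,\qquad\beta\ge0,\quad\|\beta\|_1=R^n1(\gamma)\le C\kappa^n,\tag{12}$$

and likewise for the second copy.

The image of $T_{k,j}u$ under $(\theta_1,\dots,\theta_k;\ \Gamma_{k+1},\theta_{k+2},\dots,\theta_n)$ is a product measure $(u\mu^k)\otimes\tau_{k,j}$. The factor $\tau_{k,j}$ is the same for both copies. Its image under the final state is $\nu_jR^{n-k-1}$, so its mass is at most $C\kappa^{n-k}$.

Suppose two sequences agree in the variables of the second factor, and differ in at most one of their first $k$ inputs. Then they have the same final state, and their only other possible shot is at time $k+1$. By Lemma 1(b),

$$c(T_{k,j}u,\ T'_{k,j}u')\le C\kappa^{n-k}c_1(u,u').\tag{13}$$

Let $U_{k,j},U'_{k,j}$ be given by Lemma 6 for $\chi_j$, with $\min(k,m)$ in place of $m$. Set

$$\alpha=\sum_{k=m}^{n-1}\sum_jT_{k,j}U_{k,j},\qquad\alpha'=\sum_{k=m}^{n-1}\sum_jT'_{k,j}U'_{k,j}.$$

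These measures are at most $\mu^n$ by (12). They are at most $b\mu^n$ because each of their $KN$ terms is at most $v_m\mu^n$.

By (12), $\mu^n-\alpha$ is the sum of all the $T_{k,j}(w_{k,j}-U_{k,j})$, the $T_{k,j}U_{k,j}$ with $k<m$, and $\beta$. By (8) and (13), the terms of the first kind can be matched with their primed counterparts at total cost at most

$$C\sum_{k<n}\ \sum_{i\le\min(k,m)}\kappa^{n-i}v_i\le C\mathcal E.$$

On either side, the other terms have mass at most $C\sum_{k<m}\kappa^{n-k}v_k+C\kappa^n$. This is at most $C\mathcal E$, since $v_0\ge2$. This proves (10).

For (11), the product form above gives

$$\bar\alpha'-\bar\alpha=\sum_{k=m}^{n-1}\sum_j\Big(\mathbf E[U'_{k,j}-U_{k,j}\mid\theta_1,\dots,\theta_m]\,\mu^m\Big)\otimes\nu_jR^{n-k-1}.$$

By (8), replacing each conditional expectation by $\sigma_k(\chi_j)$ changes this by at most $C\mathcal E$ in norm. Since $\sum_j\sigma_k(\chi_j)\nu_j=\sigma_{k+1}-\sigma_kR$, the sum then telescopes to $\mu^m\otimes(\sigma_n-\sigma_mR^K)$. Finally, $\|\sigma_mR^K\|_1\le C\kappa^Kv_m\le C\mathcal E$. ∎

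We can now prove the main result.

**Theorem 8.** *Assume (A) and (B).*

*(a) If $\limsup d_n^{1/n}>\lambda$, then $d_n^{(2)}/d_n\to1$.*

*(b) Otherwise, $\limsup\,(d_n^{(2)})^{1/n}\le\lambda$.*

**Proof.** In case (b), Lemma 5 shows that $v_i\le C\kappa^i$ for any fixed $\kappa\in(\lambda,1)$. Take $K=0$, so that $\alpha=\alpha'=0$. Then (4) and (10) give $d_n^{(2)}\le Cn^2\kappa^n$, as required.

In case (a), take $\rho$ from Lemma 5, take $\kappa\in(\lambda,\rho)$, and fix $K\ge1$. For large $n$,

$$b\le CK\rho^{-K}d_n,\qquad\mathcal E\le Cd_n\sum_{i\ge K}(i+1)(\kappa/\rho)^i.\tag{14}$$

The relay needs spare mass, and we supply it by adding $tb\mu^n$ to both sides, where $t$ is large. By (4), homogeneity, subadditivity and (10),

$$2d_n^{(2)}\le(1+tb)\,c(\mu^n,\mu^n)\le C\mathcal E+c(tb\mu^n+\alpha,\ tb\mu^n+\alpha').\tag{15}$$

Map the two copies to $\Theta^{n-1}\times\mathcal X$ by recording the first $n-1$ inputs and the final state. The last two measures in (15) acquire densities

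$$w=tb\,p(\Gamma_{n-1},z)+g,\qquad w'=tb\,p(\Gamma'_{n-1},z)+g',$$

where $0\le g\le b\,p(\Gamma_{n-1},z)$ and $0\le g'\le b\,p(\Gamma'_{n-1},z)$. By Lemma 1(b), it is enough to bound $c_1(w,w')$.

For $\Lambda>0$, let $I(z)=\Lambda\mathbf 1_{\{|z|\le\Lambda\}}$ on $\mathcal X$, and define

$$\epsilon_1(\Lambda)=\sup\,\mathbf E\!\int\big(p(\Gamma_k,z)-I(z)\big)^+dz,$$

$$\epsilon_2(\Lambda,t)=\sup\,\mathbf E\!\int\big(2KI(z)-t\,p(\Gamma_k,z)\big)^+dz,$$

$$\epsilon_3(n)=\mathbf E\,\|p(\Gamma_{n-1},\cdot)-p(\Gamma'_{n-1},\cdot)\|_1.$$

The suprema are over all $k$ and both starting points. The two inner integrals are bounded continuous functions of the state. The first decreases to zero as $\Lambda\to\infty$. The second decreases to zero as $t\to\infty$, by the positivity in (A). Dini's theorem and tightness then give $\epsilon_1\to0$ and $\epsilon_2\to0$ in these limits. Also $\epsilon_3(n)\to0$, by tightness, $L^1$ continuity, and $\mathbf E|\Gamma_n-\Gamma_n'|^s\to0$.

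Apply Lemma 2 to the $K-1$ coordinates $\theta_{m+1},\dots,\theta_{n-1}$, with $Z=\Theta^m\times\mathcal X$ and

$$D=\min(g',bI)-\min(g,bI).$$

Since $\|D-(g'-g)\|_1\le2b\epsilon_1$, we have

$$\|w'-w-D\|_1\le tb\epsilon_3+2b\epsilon_1,\qquad\|D_{K-1}\|_1\le\|\bar\alpha'-\bar\alpha\|_1+2b\epsilon_1.$$

Moreover $|D|\le bI$, so $G\le2KbI$ by (5), and $\|(G-w)^+\|_1\le b\epsilon_2$. Combining (6), (11) and (15) yields

$$2d_n^{(2)}\le2d_n+C\mathcal E+b\,(4\epsilon_1+2\epsilon_2+t\epsilon_3).$$

Divide by $2d_n$ and use (14). Let $n\to\infty$, then $t\to\infty$, then $\Lambda\to\infty$. This gives

$$\limsup_{n\to\infty}\frac{d_n^{(2)}}{d_n}\le1+C\sum_{i\ge K}(i+1)(\kappa/\rho)^i.$$

Letting $K\to\infty$ completes the proof, since $d_n^{(2)}\ge d_n$. ∎

**Remark.** Definition (2) does not limit the number of shots on the event of failure. Theorem 3 limits it there too, but Theorem 8 does not. We also leave open whether (3) holds in case (b).

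## 7. The Gibbs sampler and Dirichlet process means.

For affine recursions, the condition in Theorem 8(a) can often be checked by comparing means.

**Corollary 9.** *Let $\Gamma_n=A_n\Gamma_{n-1}+B_n$ be a real recursion satisfying (A), where $(A_n,B_n)$ is a function of $\theta_n$. Suppose that for some $s>1$,*

$$\mathbf E|B_1|^s<\infty\qquad\text{and}\qquad\mathbf E|A_1|^s<|\mathbf EA_1|.$$

*Then $d_n^{(2)}/d_n\to1$ for all $\gamma\ne\gamma'$ in $\mathcal X$.*

**Proof.** By Jensen's inequality, $|\mathbf EA_1|<1$. So (B) holds with $\lambda=\mathbf E|A_1|^s$. Also

$$v_n\ge|\mathbf E\Gamma_n-\mathbf E\Gamma_n'|=|\mathbf EA_1|^n|\gamma-\gamma'|.$$

Now apply Lemma 5 and Theorem 8(a). ∎

The Gibbs sampler of Roberts and Rosenthal (2002, Section 6), for $J$ normal observations, is the chain $\Gamma_n=X_nY_n\Gamma_{n-1}+Y_n$ on $[0,\infty)$. Here $SX_n$ is chi-squared with one degree of freedom, $S/(2Y_n)$ is an independent Gamma$(J/2+1,1)$ variable, and $S>0$ is a constant. The transition density is a scale mixture of inverse gamma densities. It is positive for $z>0$, and lower semicontinuous by Fatou's lemma.

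In terms of Euler's gamma function,

$$\mathbf E[(X_1Y_1)^s]=\frac{\Gamma(s+\frac12)\,\Gamma(\frac J2+1-s)}{\Gamma(\frac12)\,\Gamma(\frac J2+1)}.$$

This is strictly convex in $s$ and symmetric about $s=(J+1)/4$, where $\mathbf E[Y_1^s]$ is finite. That point exceeds $1$ when $J\ge4$. So (3) holds for every $J\ge4$.

The Dirichlet mean chain of Feigin and Tweedie (1989) is $\Gamma_n=Y_n\Gamma_{n-1}+(1-Y_n)X_n$, where $Y_n\sim\text{Beta}(a,1)$ and $X_n\sim\alpha_0$ are independent. Suppose that $\alpha_0$ is non-atomic and has a finite moment of some order $s>1$. Let $\mathcal X$ be the closed convex hull of its support. Then

$$p(x,z)=\int\frac{a\,|z-y|^{a-1}}{|x-y|^a}\,\mathbf 1\{z\text{ is strictly between }y\text{ and }x\}\;\alpha_0(dy).$$

This is lower semicontinuous by Fatou's lemma, and positive at all interior points $z\ne x$ of $\mathcal X$. Since $\mathbf E[Y_1^s]=a/(a+s)<\mathbf EY_1$, (3) holds for every $a>0$ and all distinct starting points in $\mathcal X$. The measure $\alpha_0$ need not have a density.

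## 8. Examples where fewer shots or weaker assumptions fail.

Consider the affine recursion on $[-1,1]$ given by

$$\Gamma_n=\tfrac1{10}\sin(\pi\theta_n)\,\Gamma_{n-1}+\theta_n,\qquad\theta_n\sim\text{Uniform}[-1,1].\tag{16}$$

Its coefficient $A_n=\frac1{10}\sin(\pi\theta_n)$ satisfies $\mathbf EA_n=0$, $\mathbf E|A_n|=1/(5\pi)$ and $\mathbf EA_n^2=1/200$.

**Theorem 10.** *For the chain (16), all $\gamma\ne\gamma'$ in $[-1,1]$, and all $n\ge1$,*

$$d_n^{(2)}=d_n\le C\,200^{-n},\qquad\text{whereas}\qquad d_n^{(1)}\ge\tfrac12|\gamma-\gamma'|\,(5\pi)^{-n}.$$

**Proof.** Put $\beta=\pi/10$ and $u=\partial_\theta F=1+\beta x\cos\pi\theta$. For each $x$, the map $\theta\mapsto F(x,\theta)$ is an increasing diffeomorphism of $[-1,1]$ which fixes $0$. So $p(x,z)=1/(2u)$ is smooth on $[-1,1]^2$, and $p>1/3$. Differentiating with $z$ held fixed,

$$\Big|\frac{du}{dx}\Big|=\Big|\beta\cos\pi\theta+\frac{\beta^2x\sin^2\pi\theta}{u}\Big|\le\frac\beta{1-\beta},\qquad\text{so}\qquad|\partial_xp|\le\frac\beta{2(1-\beta)^3}<\frac12.$$

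Theorem 3, with $\ell=1/10$, now gives $d_n^{(2)}=d_n$ for $n\ge3$. For $n\le2$ this equality is automatic.

Next let $n\ge2$, and let $S$ be a Borel set. The function $\phi(x)=P(x,S)$ has second derivative bounded uniformly in $S$. Since the maps are affine, $|(P^{n-2}\phi)''|\le C\,200^{-n}$. Now $\sigma_n(S)=\sigma_1(P^{n-2}\phi)$, and $\sigma_1$ annihilates affine functions because $\mathbf EA_1=0$. Taylor's theorem gives $d_n\le C\,200^{-n}$.

For the lower bound, consider any coupling, on the event that $\Gamma_n=\Gamma_n'$ with at most one shot. If there is a shot at time $k$, then $\Gamma_k=\Gamma_k'$, because the later maps are common to both copies and almost surely injective. But $F(x,\theta)$ always has the sign of $\theta$. So $\theta_k$ and $\theta_k'$ have the same sign, and hence so do $A_k$ and $A_k'$.

It follows that on this event the variable

$$W=\operatorname{sign}(A_1\cdots A_n)\,\Gamma_n$$

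equals its primed counterpart $W'$. Both lie in $[-1,1]$, and

$$|\mathbf EW-\mathbf EW'|=|\gamma-\gamma'|\;\mathbf E|A_1\cdots A_n|=|\gamma-\gamma'|\,(5\pi)^{-n}.$$

The probability of failure is at least half of this difference. ∎

Finally, without positivity of the density, no fixed number of shots works for all chains.

**Proposition 11.** *For every $k\ge1$, there are an autoregression with smooth noise density and two starting points which satisfy all the hypotheses of Theorem 8(a) except positivity, and for which $d_n^{(k)}\ge\frac85d_n$ for all large $n$.*

**Proof.** Let $\Gamma_n=\frac12\Gamma_{n-1}+X_n+Y_n$, where $X_n$ is uniform on $\{0,1\}$, and $Y_n$ is independent of it, with a smooth density supported in $[0,\epsilon]$. Take $\epsilon=2^{-k-2}$, $\gamma=0$ and $\gamma'=2$. Then the law of $\Gamma_n'$ is that of $\Gamma_n$ shifted by $h=2^{1-n}$.

The sum $\sum_{i\le n}2^{i-n}X_i$ is uniform on $2^n$ consecutive multiples of $h$, so $d_n\le h/2$. Both copies lie in $[0,3]$, so comparing means gives $d_n\ge h/3$. Thus (B) and the rate condition hold with $s=2$ and $\lambda=1/4$.

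Suppose there are at most $k$ shots and $X_n\ne X_n'$. Then the two binary sums differ by at least $2^{1-k}$. For large $n$ this exceeds $2\epsilon+h$, so $\Gamma_n\ne\Gamma_n'$. Success therefore forces $\Gamma_n-X_n=\Gamma_n'-X_n'$. These two variables lie in $[0,1+2\epsilon]$, and their means differ by $h$. Hence

$$d_n^{(k)}\ge\frac h{1+2\epsilon}\ge\frac45\,h\ge\frac85\,d_n.\qquad\blacksquare$$
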